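\documentclass[preprint,authoryear,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newproof{pf}{Proof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\newcommand{\dw}{\frac{d\omega}{2\pi}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{The size of the solution set of the multi-input Algebraic Riccati Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a controllable system with $n$ states and $m$ inputs, the solutions of a strictly feasible algebraic Riccati inequality (ARI) form a convex body of dimension $N=n(n+1)/2$ inside Willems' interval $K_{min}\le K\le K_{max}$. Let $r$ be the $N$-th root of the fraction of the interval that they fill. We prove that, up to absolute constants, $1/r$ is the product of a bandwidth, formed from the closed loop eigenvalues, and the geometric mean of the delay times of an associated all-pass function. This holds for all $n$ and $m$, with no bound on conditioning. The formula for $r$ becomes asymptotically exact, with constant $4/\sqrt e$, when $n\to\infty$, $m$ is fixed, the eigenvalues stay in a compact set away from the imaginary axis, and the normalized delay matrices are equicontinuous. We also prove an upper bound for the determinant of the Riccati residual which is attained whenever $m$ divides $n$. It follows that the supremum of $r$ over all such systems is of order $m/n$, and equals $(4/\sqrt e+o(1))\,m/n$ as $m/n\to0$.
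\end{abstract}

\end{frontmatter}

\section{Introduction}
The quadratic storage functions of a linear dissipative system, and the state covariances of the Markovian realizations of a stationary process, are described by an algebraic Riccati inequality (ARI) \citep{willems,faurre}. We write it as
\begin{equation}\label{ari}
\mathcal R(K):=A^TK+KA+Q-KBB^TK\ge0 .
\end{equation}
All matrices are real, $Q$ and $K$ are symmetric of order $n$, and $B$ is $n\times m$. Only $BB^T$ matters, so we take $B$ to have rank $m\le n$. Let $\mathcal S$ be the solution set. If $(A,B)$ is controllable and $\mathcal S$ is not empty, then the algebraic Riccati equation (ARE) $\mathcal R(K)=0$ has two solutions $K_{min}$ and $K_{max}$ such that
\begin{equation}\label{interval}
K_{min}\le K\le K_{max}\qquad\mbox{for all }K\in\mathcal S
\end{equation}
\citep{willems,lr}.

The structure of $\mathcal S$ has been studied by \citet{faurre}, \citet{scherer}, \citet{lmp} and \citet{fp}, among others. Assuming that the ARE is solvable, \citet{dp} show that $\mathcal S$ is bounded exactly when $(A,B)$ is controllable. They relate its bounds to the half planes in which the closed loop eigenvalues lie, and they parametrize its elements by rank. These results lead to a quantitative question. How much of the interval (\ref{interval}) consists of solutions, and how do the inputs and the eigenvalues decide this? We answer it under the following assumption, which is in force throughout. (Remark \ref{degenerate} covers controllable systems for which only the non-strict ARI is feasible.)

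\begin{assum}\label{assum1}
The pair $(A,B)$ is controllable, and $\mathcal R(K)>0$ for some $K$.
\end{assum}

Then $\Delta=K_{max}-K_{min}$ is positive definite, and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A_0=A-BB^TK_{min}$ lie in the open right half plane. With $N=n(n+1)/2$, the \emph{relative size} of the solution set is
\[
r=\left(\frac{\vol\mathcal S}{\vol\{K:K_{min}\le K\le K_{max}\}}\right)^{1/N}.
\]
Thus the interval must be shrunk by the factor $r$ in every direction to have the volume of $\mathcal S$. The \emph{delay matrix} of the system is the $m\times m$ matrix
\[
\tau(\omega)=B^T(i\omega I+A_0)^{-*}\,\Delta\,(i\omega I+A_0)^{-1}B\ge0 .
\]
It is the group delay, or lifetime matrix \citep{smith}, of the all-pass function $I-B^T\Delta(sI+A_0)^{-1}B$. We define the \emph{bandwidth} $\gamma$ and the \emph{mean delay} $\delta$ by
\[
\gamma=\prod_{j\le k}|\lambda_j+\lambda_k|^{1/N},\qquad
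\delta=\exp\Big(\frac1n\int\tr\big(\tau\log\tau\big)\dw\Big).
\]
Since $\int\tr\tau\,d\omega=2\pi n$, the number $\delta$ is a weighted geometric mean of the eigenvalues of $\tau$. None of $r,\gamma,\delta$ depends on the state coordinates.

Our first main result (Theorem \ref{main}) is that every system satisfying Assumption \ref{assum1} obeys
\begin{equation}\label{law}
\frac1{300}\le r\gamma\delta\le16 .
\end{equation}
Moreover $r\gamma\delta\to4/\sqrt e$ as $n\to\infty$, provided that $m$ is fixed, the $\lambda_j$ stay in a compact subset of the open right half plane, and the functions $\tau/n$ are equicontinuous (Theorem \ref{limit}).

Our second main result (Theorem \ref{sharp}) limits the dissipation of every storage function:
\begin{equation}\label{detlaw}
\frac{\det\mathcal R(K)}{\det(K_{max}-K_{min})}\le\Big(\frac m{n+m}\Big)^{n+m}\prod_{j,k=1}^n|\lambda_j+\lambda_k|^{1/n}\qquad(K\in\mathcal S).
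\end{equation}
The constant is attained whenever $m$ divides $n$. We deduce that $r\le22\,m/n$ always holds, and that the supremum of $r$ is $(4/\sqrt e+o(1))\,m/n$ as $m/n\to0$ (Theorem \ref{inputs}). So the interval (\ref{interval}), although it is the smallest one containing $\mathcal S$, is too large by a factor of order at least $n/m$ per dimension.

Explicit formulas for volumes of spectrahedra were asked for by \citet{kms}. The closest earlier estimate known to us is that of \citet{dlr}, who follow the maximum entropy method of \citet{bh}. They approximate the volume of a section of the cone of $\ell\times\ell$ positive semidefinite matrices in terms of its analytic centre. Their conclusion is finer than ours, since it concerns the volume itself and not its $N$-th root. However, it requires the codimension $c$ to satisfy $c^3\log\ell=o(\ell)$. For the ARI, $\ell=n+m$ and $c=nm+m(m+1)/2\ge\ell$, so it does not apply. We too pass through the analytic centre, whose computation for the ARI is treated by \citet{bmnv}. Our lower bound for the volume uses the parametrization in Section 5 of \citet{dp}. We also use a form of the inequalities of \citet{berezin} and \citet{lieb}, and an idea of \citet{widom}.

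{\bf Paper Organization}: Section \ref{prelim} normalizes the ARI and collects some identities. Section \ref{centre} compares the volume with the largest value of $\det\mathcal R$, and estimates both by two Lyapunov equations. Section \ref{delay} proves (\ref{law}) and its asymptotic form. Section \ref{extremal} proves (\ref{detlaw}) and determines the effect of the number of inputs.

\subsection{Notation}
Volume means Lebesgue measure in the entries $K_{jk}$, $j\le k$. We put $\nu=(n+1)/2$, so that $N=n\nu$. The map $K\mapsto C^TKC$ multiplies volumes by $|\det C|^{2\nu}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Integrals in $\omega$ are over $\mathbb R$, and $0\log0=0$. By AM--GM we mean the inequality $\det(HP)^{1/n}\le\tr(HP)/n$ for $H,P\ge0$. The following quantities appear repeatedly:
\begin{align*}
\rho&=\max_{K\in\mathcal S}\big(\det\mathcal R(K)/\det\Delta\big)^{1/n},\\
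\mathcal P&=\{P\ge0:\tr P\le n\},\qquad
\kappa_n=\big(\vol\mathcal P/\vol\{0\le X\le I\}\big)^{1/N},\\
\sigma_j(\omega)&=2\re\lambda_j/|i\omega+\lambda_j|^2,\qquad \sigma=\sigma_1+\dots+\sigma_n .
\end{align*}

\section{Preliminaries}\label{prelim}
By Assumption \ref{assum1}, $\mathcal S$ has interior points, so $\Delta>0$. Put
\[
K=K_{min}+\Delta^{1/2}X\Delta^{1/2},\qquad F=\Delta^{1/2}A_0\Delta^{-1/2},\qquad G=\Delta^{1/2}B .
\]
Then $\mathcal R(K)=\Delta^{1/2}R(X)\Delta^{1/2}$, where
\[
R(X)=F^TX+XF-XGG^TX .
\]
The interval (\ref{interval}) becomes $0\le X\le I$, and $R(I)=0$ says that
\begin{equation}\label{normal}
F+F^T=GG^T .
\end{equation}
If $F^Tx=\lambda x$ with $x\ne0$, then $2\re\lambda\,\|x\|^2=\|G^Tx\|^2$, which is positive by controllability. This confirms that $\re\lambda_j>0$. From now on $\mathcal S=\{X:R(X)\ge0\}$. The number $r$ is unchanged, and $\rho=\max_{\mathcal S}\det R(X)^{1/n}$.

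Conversely, let $F$ have its eigenvalues in the open right half plane and satisfy (\ref{normal}). Then $(F,G)$ is controllable, since its Gramian is $I$. The system $(A,B,Q)=(F,G,0)$ satisfies Assumption \ref{assum1} and has $K_{min}=0$, $K_{max}=I$. This follows from the next lemma, which uses only these two properties of $(F,G)$.

\begin{lemma}\label{param}
Let $\mathcal L(Y)=FY+YF^T$ and $\mathcal L^*(X)=F^TX+XF$ on symmetric matrices.
\begin{enumerate}
\item Both maps multiply volumes by $\gamma^N$. Their inverses preserve positive definiteness and semidefiniteness.
\item If $P\ge0$ and $X=(I+\mathcal L^{-1}P)^{-1}$, then $R(X)=XPX$. Every $X$ with $R(X)>0$ has this form, with $P>0$.
\item $R(X)$ is unchanged when $(F,X)$ is replaced by $(F^T,I-X)$.
\end{enumerate}
\end{lemma}
\begin{pf}
The eigenvalues of both maps are $\lambda_j+\lambda_k$, $j\le k$. Also $\mathcal L^{-1}P=\int_0^\infty e^{-Ft}Pe^{-F^Tt}dt$, and similarly for $\mathcal L^*$. For invertible $X$, (\ref{normal}) gives $R(X)=X\mathcal L(X^{-1}-I)X$. If $R(X)>0$, then $\mathcal L^*(X)>0$, so $X>0$ is invertible. The last statement follows by expanding and using (\ref{normal}). \qed
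\end{pf}

Next we record the volumes of the model sets. For $H>0$ and $t>0$, a congruence shows that
\begin{equation}\label{simplex}
\vol\{P\ge0:\tr(HP)\le tn\}=t^N(\det H)^{-\nu}\vol\mathcal P .
\end{equation}

\begin{lemma}\label{kappa}
We have $1\le\kappa_n\le4$, and $\kappa_n\to4/\sqrt e$ as $n\to\infty$.
\end{lemma}
\begin{pf}
The multivariate gamma and beta integrals \citep{muirhead} are
\[
\Gamma_n(a)=\int_{P\ge0}e^{-\tr P}(\det P)^{a-\nu}dP=\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma(a-j/2)
\]
and $\vol\{0\le X\le I\}=\Gamma_n(\nu)^2/\Gamma_n(2\nu)$. By homogeneity, $\vol\mathcal P=n^N\Gamma_n(\nu)/N!$. Hence
\[
\kappa_n^N=\frac{n^N}{N!}\,\frac{\Gamma_n(2\nu)}{\Gamma_n(\nu)} .
\]
The interval lies in $\mathcal P$, so $\kappa_n\ge1$. From $(\det P)^\nu\le(\tr P/n)^N$ we get $\Gamma_n(2\nu)\le n^{-N}\Gamma_n(\nu)(2N-1)!/(N-1)!$, so $\kappa_n^N\le\binom{2N-1}N\le4^N$. Finally, Stirling's formula gives $(n^N/N!)^{1/N}\sim e/\nu$ and
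\[
\frac1N\log\frac{\Gamma_n(2\nu)}{\Gamma_n(\nu)}=\log\nu+\int_0^1\!\!\int_0^1\log(x+y)\,dx\,dy+o(1).
\]
The double integral equals $\log4-3/2$. \qed
\end{pf}

We now turn to the frequency domain. Let
\[
V(\omega)=(i\omega I+F)^{-1}G,\qquad\Theta(\omega)=I-G^TV(\omega),
\]
so that $\tau=V^*V$, and let
\[
\mathcal W(X)=\begin{bmatrix}F^TX+XF&-XG\\-G^TX&I\end{bmatrix}.
\]
The Schur complement of the identity block of $\mathcal W(X)$ is $R(X)$.

\begin{lemma}\label{freq}
For $t\ge0$, real $\omega,\omega'$ and symmetric $X$,
\begin{gather}
\int e^{i\omega t}VV^*\dw=e^{-Ft},\label{frame}\\
I-\Theta(\omega)^*\Theta(\omega')=i(\omega'-\omega)V(\omega)^*V(\omega'),\label{kernel}\\
\begin{bmatrix}V\\I\end{bmatrix}^*\mathcal W(X)\begin{bmatrix}V\\I\end{bmatrix}=I,\qquad V^*R(X)V\le I.\label{fdi}
\end{gather}
In particular, $\Theta$ is unitary and $d\Theta/d\omega=-i\Theta\tau$. Moreover $\tr\tau=\sigma$, and
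\begin{equation}\label{eig}
\max\Big\{\frac{\delta_0}m,\ \prod_j(2\re\lambda_j)^{-1/n}\Big\}\le\delta\le\delta_0:=\exp\Big(\frac1n\int\sigma\log\sigma\dw\Big).
\end{equation}
\end{lemma}
\begin{pf}
By Plancherel's theorem, the left side of (\ref{frame}) is $e^{-Ft}\mathcal L^{-1}(GG^T)=e^{-Ft}$. Substituting $G=(i\omega I+F)V(\omega)$ and using (\ref{normal}) gives (\ref{kernel}) and the equality in (\ref{fdi}). The latter can be written as $V^*R(X)V+(I-G^TXV)^*(I-G^TXV)=I$, which gives the inequality. The statements on $\Theta$ follow from (\ref{kernel}) as $\omega'\to\omega$.

By (\ref{normal}), $VV^*=(i\omega I+F)^{-1}+(i\omega I+F)^{-*}$. In a complex Schur basis of $F$, this matrix has diagonal $\sigma_1,\dots,\sigma_n$. Its nonzero eigenvalues are those of $\tau$. Thus $\tr\tau=\sigma$, and convexity of $x\log x$ gives
\[
\max\Big\{\sigma\log\frac\sigma m,\ \sum_j\sigma_j\log\sigma_j\Big\}\le\tr(\tau\log\tau)\le\sigma\log\sigma .
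\]
Each $\sigma_j/2\pi$ is a Poisson kernel, so $\int\sigma_j\dw=1$ and $\int\sigma_j\log\sigma_j\dw=-\log(2\re\lambda_j)$. Integration proves (\ref{eig}). \qed
\end{pf}

Let $\xi_1(\omega),\dots,\xi_m(\omega)$ be a measurable orthonormal eigenbasis of $\tau(\omega)$, with eigenvalues $\tau_j(\omega)$, and put $v_j=V\xi_j$. For each $\omega$ the vectors $v_j(\omega)$ are orthogonal, and
\begin{equation}\label{resolution}
\|v_j\|^2=\tau_j,\qquad\int\sum_jv_jv_j^*\dw=I .
\end{equation}
The next lemma is a form of the Berezin--Lieb inequality.

\begin{lemma}\label{berezin}
Let $U(\omega)$ be a rational matrix function with $m$ columns such that $\int UU^*\dw=I$. Let $p(\omega)$ be a positive rational function, and let $W>0$ satisfy $U^*WU\le pI$ for all $\omega$. Then
\[
\log\det W\le-\int\tr\big(U^*U\log(U^*U/p)\big)\dw .
\]
\end{lemma}
\begin{pf}
Let $u_j$ be the images under $U$ of an orthonormal eigenbasis of $U^*U$. Then $\log\det W=\int\sum_ju_j^*(\log W)u_j\dw$. For $u_j\ne0$, concavity of the logarithm gives
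\[
u_j^*(\log W)u_j\le\|u_j\|^2\log\frac{u_j^*Wu_j}{\|u_j\|^2}\le\|u_j\|^2\log\frac p{\|u_j\|^2}.
\]
The numbers $\|u_j\|^2$ are the eigenvalues of $U^*U$. \qed
\end{pf}

\begin{remark}\label{degenerate}
Suppose that $(A,B)$ is controllable, the ARI is feasible, and $\Delta$ is singular but nonzero. The equation $A_0^T\Delta+\Delta A_0=\Delta BB^T\Delta$ shows that $\ker\Delta$ is $A_0$-invariant. By (\ref{interval}), every $K-K_{min}$ vanishes on it. So the ARI is equivalent to one on $\mathbb R^n/\ker\Delta$, for a controllable pair with a positive definite gap. By Lemma \ref{param}, the reduced ARI is strictly feasible. All results below apply to it, with $n=\operatorname{rank}\Delta$.
\end{remark}

\section{Volume of the solution set and the analytic centre}\label{centre}
The point of $\mathcal S$ at which $\det R$ is largest is the analytic centre. We show that the value there determines $r$ within a factor $4$, and within a factor $1+o(1)$ when $m/n\to0$. For $0<x\le1$, put
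\[
\phi(x)=\min\big\{4,\ (1+5x)(5/x)^{2x}\big\}.
\]
Note that $\phi(x)\to1$ as $x\to0$.

\begin{theorem}\label{ac}
Under Assumption \ref{assum1},
\[
\kappa_n\frac\rho\gamma\le r\le\phi(m/n)\,\kappa_n\frac\rho\gamma .
\]
\end{theorem}
\begin{pf}
Let $X_c$ maximize $\det R$ on $\mathcal S$, and put $R_c=R(X_c)>0$.

We begin with the lower bound. Write $X_c=(I+\mathcal L^{-1}P_c)^{-1}$ as in Lemma \ref{param}. Put $H=(\mathcal L^*)^{-1}X_c>0$ and $y=\tr X_c/n$. Matrix inversion has Jacobian $(\det Z)^{-2\nu}$ at $Z>0$, so
\[
\vol\mathcal S\ge\gamma^{-N}\int_{P\ge0}\det(I+\mathcal L^{-1}P)^{-2\nu}\,dP .
\]
By AM--GM, $\det X_c\,\det(I+\mathcal L^{-1}P)\le(y+\tr(HP)/n)^n$. With (\ref{simplex}), this gives
\[
\vol\mathcal S\ge\gamma^{-N}\Big(\frac{\det X_c^2}{\det H}\Big)^{\nu}\vol\mathcal P\int_0^\infty\frac{Nt^{N-1}}{(y+t)^{2N}}\,dt .
\]
The integral equals $y^{-N}/\binom{2N-1}N\ge(4y)^{-N}$. Next, $\tr(HP_c)=\tr\big(X_c(X_c^{-1}-I)\big)=n(1-y)$. So $0<y<1$ and $\det H\det P_c\le(1-y)^n$. Since $\det X_c^2\det P_c=\rho^n$, we obtain
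\[
\vol\mathcal S\ge\Big(\frac{\rho}{4y(1-y)\gamma}\Big)^N\vol\mathcal P\ge(\rho/\gamma)^N\vol\mathcal P .
\]

Now we prove the upper bound. The quadratic function $\tr(R_c^{-1}R(X))$ has the same gradient at $X_c$ as $\log\det R(X)$, namely zero. Therefore, with $U=R_c^{-1/2}XG$ and $U_c=R_c^{-1/2}X_cG$,
\[
\tr(R_c^{-1}R(X))=n-\|U-U_c\|_F^2 .
\]
Taking $X=0$ gives $\|U_c\|_F=\sqrt n$. For $X\in\mathcal S$ we get $u:=\|U-U_c\|_F\le\sqrt n$, and hence $\|U\|_F\le2\sqrt n$. Consider the linear map
\[
X\mapsto P=R_c^{-1/2}\mathcal L^*(X)R_c^{-1/2}=R_c^{-1/2}R(X)R_c^{-1/2}+UU^T .
\]
It multiplies volumes by $(\gamma/\rho)^N$. So it suffices to show that the image of $\mathcal S$ has volume at most $\phi(x)^N\vol\mathcal P$, where $x=m/n$.

For $X\in\mathcal S$ we have $P\ge0$ and $\tr P\le n-u^2+(\sqrt n+u)^2\le4n$. This gives the bound $4$.

For the other bound, cover the ball $\|U\|_F\le2\sqrt n$ in $\mathbb R^{n\times m}$ by balls of radius $\sqrt{xn}$. The usual volume comparison shows that $(1+4/\sqrt x)^{nm}\le(5/\sqrt x)^{nm}$ balls suffice. For each centre $U_0$, let $\Pi$ be the orthogonal projection onto its column span, and put $H_0=I-(1-x)\Pi$. Then $H_0\le I$ and $\det H_0\ge x^m$. If $U$ lies in the ball with centre $U_0$, then
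\[
\tr(H_0P)\le n+\|(I-\Pi)(U-U_0)\|_F^2+x\|U\|_F^2\le(1+5x)n .
\]
By (\ref{simplex}), the image of $\mathcal S$ has volume at most
\[
(5/\sqrt x)^{nm}\,x^{-m\nu}(1+5x)^N\vol\mathcal P .
\]
Since $m\nu=xN$ and $nm\le2xN$, the theorem follows. \qed
\end{pf}

Both $\rho$ and $r$ can be estimated without finding the analytic centre. Define $M$, $M'$ and $d$ by
\[
F^TM+MF=I,\qquad FM'+M'F^T=I,\qquad d=\min\{\det M,\det M'\}^{1/n}.
\]

\begin{theorem}\label{lyap}
Under Assumption \ref{assum1},
\[
\frac1{4d}\le\rho\le\frac1{2d},\qquad\frac{\kappa_n}{4\gamma d}\le r\le2^{1/N}\frac{\kappa_n}{2\gamma d}.
\]
\end{theorem}
\begin{pf}
Take $P=M^{-1}$ in Lemma \ref{param}. Then $\tr\mathcal L^{-1}P=\tr(MP)=n$, so $\det(I+\mathcal L^{-1}P)\le2^n$. The corresponding solution has $\det R(X)\ge4^{-n}/\det M$. The symmetry in Lemma \ref{param} exchanges $M$ and $M'$. This proves $\rho\ge1/(4d)$, and Theorem \ref{ac} gives the lower bound for $r$.

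Suppose that $X\in\mathcal S$ and $\tr X\le n/2$. Then $P=\mathcal L^*(X)$ satisfies $P\ge R(X)\ge0$ and $\tr(M'P)=\tr X\le n/2$. By AM--GM, $\det R(X)^{1/n}\le1/(2d)$. By (\ref{simplex}), these $X$ occupy a volume of at most $(2\gamma d)^{-N}\vol\mathcal P$. The same symmetry handles the solutions with $\tr X\ge n/2$. \qed
\end{pf}

\begin{example}\label{ex1}
Consider the system $A=\operatorname{diag}(1,2,-4)$, $B=[1\;1\;1]^T$, $Q=0$ of \citet{dp}. The eigenvalues of $A_0$ are $1,2,4$. Both $(F,G)$ and $(F^T,G)$ are similar to $(\operatorname{diag}(1,2,4),B)$, so
\[
d^3=\frac{\det[(\lambda_j+\lambda_k)^{-2}]}{\det[(\lambda_j+\lambda_k)^{-1}]}=\frac{121}{1600},\qquad\gamma^6=5760,\qquad\kappa_3^6=\frac{729}{16}.
\]
Theorem \ref{lyap} gives $0.26\le r\le0.60$ and $\rho\ge0.59$. Thus less than five percent of Willems' interval consists of solutions. Theorem \ref{sharp} below gives $\rho\le0.68$.
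\end{example}

\section{The delay matrix and the size of the solution set}\label{delay}
In this section we express $\rho$, and hence $r$, through the delay matrix.

\subsection{Bounds for all systems}
Lemma \ref{berezin} will give $\rho\le1/\delta$ at once. The main work is to reverse this inequality with a constant that depends on neither $n$ nor $m$. By Theorem \ref{lyap}, we must bound $\det M$ from above. We do so in two steps.

Put $E_t=e^{-F^Tt}e^{-Ft}$ and $q(t)=\tr E_t$, so that $M=\int_0^\infty E_t\,dt$. By (\ref{normal}), $E_t$ decreases from $I$ to $0$. Hence there is a positive random variable $\zeta$ with
\[
\Pr(\zeta>t)=q(t)/n .
\]
Its density is bounded and decays exponentially, so $\log\zeta$ is integrable.

\begin{lemma}\label{step1}
We have $\frac1n\log\det M\le\E\log\zeta+\log8$.
\end{lemma}
\begin{pf}
Let $M_t=\int_0^tE_s\,ds$ and $Z_t=te^{-Ft}M_t^{-1}e^{-F^Tt}$. Then $t\frac d{dt}\log\det M_t=\tr Z_t$. Since $E_s$ decreases, $M_t\ge tE_t$ and $M_t\ge\frac t2E_{t/2}$. With $S=e^{-Ft/2}$, these give
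\[
Z_t\le I,\qquad Z_t\le2SS^T .
\]
Let $e_1\ge\dots\ge e_n$ be the eigenvalues of $SS^T$, which lie in $[0,1]$. The $k$-th largest eigenvalue of $Z_t$ is at most $\min\{1,2e_k\}\le3e_k-2e_k^2$. Now $\sum_ke_k=q(t/2)$, and by the Cauchy--Schwarz inequality
\[
q(t)=\|S^2\|_F^2=\tr(S^TS\,SS^T)\le\sum_ke_k^2 .
\]
Therefore $\tr Z_t\le3q(t/2)-2q(t)$. We integrate from $\varepsilon$ to $\infty$ and use $M_\varepsilon\le\varepsilon I$:
\begin{align*}
\log\det M&\le n\log\varepsilon+\int_\varepsilon^\infty q(t)\frac{dt}t+3\int_{\varepsilon/2}^\varepsilon q(t)\frac{dt}t\\
&\le n\,\E\log\max\{\zeta,\varepsilon\}+3n\log2 .
\end{align*}
Letting $\varepsilon\to0$ proves the lemma. \qed
\end{pf}

\begin{lemma}\label{step2}
We have $\E\log\zeta\le\log\delta+2.11$.
\end{lemma}
\begin{pf}
Choose two pairs $(\omega,j)$ and $(\omega',k)$ at random, with joint law
\[
\frac1n\,|v_j(\omega)^*v_k(\omega')|^2\,\dw\frac{d\omega'}{2\pi}.
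\]
By (\ref{resolution}), this is a symmetric probability law with marginal $\frac1n\tau_j(\omega)\dw$. Put
\[
a=\tau_j(\omega),\qquad a'=\tau_k(\omega'),\qquad h=|\omega-\omega'| .
\]
Then $\E\log a=\log\delta$. By (\ref{frame}), $q(t)=n\,\E\cos(ht)$.

We first express $\E\log\zeta$ through $h$. Let $\eta$ be a standard exponential variable, and let $\chi>0$ have distribution function $x^2/(1+x^2)$, both independent of everything else. For $u>0$,
\[
\Pr(\eta/\zeta<u)=\int_0^\infty ue^{-ut}\frac{q(t)}n\,dt=\E\frac{u^2}{u^2+h^2}=\Pr(h\chi<u).
\]
So $\eta/\zeta$ and $h\chi$ have the same law, and in particular $\log h$ is integrable. We have $\E\log\chi=0$, because $\chi$ and $1/\chi$ have the same law. Also $-\E\log\eta$ is Euler's constant. Hence
\begin{equation}\label{euler}
\E\log\zeta\le-\E\log h-0.577 .
\end{equation}

It remains to show that $ha$ is rarely small. Condition on $(\omega,j)$. Since the $v_k(\omega')$ are orthogonal, Bessel's inequality gives, for every $s>0$,
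\[
\frac1a\sum_{k:\,\tau_k(\omega')\le s}|v_j(\omega)^*v_k(\omega')|^2\le s .
\]
The left side is also at most $4/(ah^2)$, since (\ref{kernel}) gives $\|V(\omega)^*V(\omega')\|\le2/h$. We take $s=\min\{a,x/h\}$ and substitute $u=ah$. For $0<x\le2$ this yields
\[
\Pr(a'\le a,\ ha'\le x)\le\frac1\pi\int_0^\infty\min\Big\{1,\frac xu,\frac4{u^2}\Big\}du=\frac{2x}\pi\Big(1+\log\frac2x\Big).
\]
By symmetry, $\Pr(h\min\{a,a'\}\le x)$ is at most twice this, and so is $\Pr(ha\le x)$. Consequently
\[
-\E\log(ha)\le\log4+\int_0^{1/4}\Pr(ha\le x)\frac{dx}x\le\log4+\frac{2+\log8}\pi<2.686 .
\]
Together with (\ref{euler}), this proves the lemma. \qed
\end{pf}

We can now state the first main result.

\begin{theorem}\label{main}
Under Assumption \ref{assum1}, for all $n$ and $m$,
\[
\frac1{300}\le\rho\delta\le1,\qquad\frac1{300}\le r\gamma\delta\le\phi(m/n)\,\kappa_n\le16 .
\]
In particular, $\limsup r\gamma\delta\le4/\sqrt e$ along every sequence of such systems with $m/n\to0$.
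\end{theorem}
\begin{pf}
By (\ref{frame}) and (\ref{fdi}), Lemma \ref{berezin} applies with $U=V$, $p=1$ and $W=R(X_c)$. It gives $\rho\le1/\delta$. By Lemmas \ref{step1} and \ref{step2}, $d\le8e^{2.11}\delta<67\delta$. So Theorem \ref{lyap} gives $\rho\delta\ge1/268$. The statements on $r$ follow from Theorem \ref{ac} and Lemma \ref{kappa}. \qed
\end{pf}

The numbers $\gamma$ and $\delta_0$ depend only on the eigenvalues of $A_0$. By (\ref{eig}), $\delta_0/\delta$ lies between $1$ and $m$, and it can be regarded as the effective number of inputs. Theorem \ref{main} says that $r$ is comparable to $(\delta_0/\delta)\cdot(\gamma\delta_0)^{-1}$. Once the eigenvalues are fixed, this one number accounts for all other data of the system, up to absolute constants.

\begin{example}
Let $\lambda_j=2^j$ for $j=1,\dots,n$. Then $\sigma(\omega)\le C/|\omega|$ with an absolute constant $C$, and $\int\sigma_j\log|\omega|\dw=\log\lambda_j$. By (\ref{eig}), $\delta$ is comparable to $2^{-n/2}$. The bandwidth is comparable to $2^{2n/3}$. Hence $r$ is comparable to $2^{-n/6}$ for every system with these eigenvalues, whatever its inputs are.
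\end{example}

\subsection{The asymptotic formula}
When the delay matrix varies slowly, the upper bound of Theorem \ref{main} is asymptotically exact. The result is of the same kind as Szeg\H{o}'s first limit theorem \citep{gs}. We use the Kalman--Yakubovich--Popov lemma \citep{willems,rantzer} for the controllable pair $(-F,G)$, in the following form. If $W$ is real symmetric and $V^*WV\le I$ for all $\omega$, then $R(X)\ge W$ for some real symmetric $X$.

\begin{theorem}\label{limit}
Consider a sequence of systems satisfying Assumption \ref{assum1}, with $m$ fixed and $n\to\infty$. Suppose that the eigenvalues of $A_0$ stay in a compact subset of the open right half plane, and that the functions $\tau/n$ have a common modulus of continuity on $\mathbb R$. Then
\[
\rho\delta\to1,\qquad r\gamma\delta\to\frac4{\sqrt e}.
\]
\end{theorem}
\begin{pf}
By Theorems \ref{ac} and \ref{main} and Lemma \ref{kappa}, it is enough to prove $\liminf\rho\delta\ge1$. Put $\Lambda=\tau/n$. The hypothesis on the eigenvalues gives $\|\Lambda\|\le\sigma/n\le C/(1+\omega^2)$. Fix $\varepsilon>0$, and let
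\[
g=(\Lambda+\varepsilon I)^{-1},\qquad W=\frac1n\int VgV^*\dw=\int\sum_j\frac{v_jv_j^*}{\tau_j+n\varepsilon}\dw .
\]
The matrix $W$ is positive definite. It is real because $V(-\omega)=\overline{V(\omega)}$.

Fix $\omega$ and put $U(u)=\Theta(\omega)^*\Theta(\omega+u/n)$. By (\ref{kernel}),
\begin{equation}\label{smooth}
V(\omega)^*WV(\omega)=\int\frac{(I-U(u))\,g(\omega+u/n)\,(I-U(u))^*}{u^2}\,\frac{du}{2\pi}.
\end{equation}
The unitary matrix $U$ satisfies $dU/du=-iU\Lambda(\omega+u/n)$ and $U(0)=I$. So the integrand has norm at most $\varepsilon^{-1}\min\{C^2,4/u^2\}$. For fixed $u$, the common modulus of continuity shows that
\[
U(u)-e^{-iu\Lambda(\omega)}\to0,\qquad g(\omega+u/n)-g(\omega)\to0,
\]
uniformly in $\omega$. Recall that $\int|1-e^{-iul}|^2u^{-2}\,du=2\pi l$ for $l\ge0$. By dominated convergence, (\ref{smooth}) differs from $\Lambda(\Lambda+\varepsilon I)^{-1}\le I$ by $o(1)$, uniformly in $\omega$. The Kalman--Yakubovich--Popov lemma now gives a solution $X$ with $R(X)\ge(1-o(1))W$.

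It remains to estimate $\det W$. Let $w$ be a unit eigenvector of $W$. By (\ref{resolution}), the weights $|w^*v_j|^2\dw$ have total mass one, so Jensen's inequality gives
\[
\log(w^*Ww)\ge-\int\sum_j|w^*v_j|^2\log(\tau_j+n\varepsilon)\dw .
\]
Sum over an orthonormal eigenbasis of $W$, and put $l_j=\tau_j/n$. We obtain
\[
\frac1n\log\det W\ge-\log\delta-\int\sum_jl_j\log(1+\varepsilon/l_j)\dw .
\]
Since $l\log(1+\varepsilon/l)\le4\varepsilon^{1/4}l^{3/4}$ and $l_j\le C/(1+\omega^2)$, the last integral is $O(\varepsilon^{1/4})$, uniformly in $n$. Let $n\to\infty$ and then $\varepsilon\to0$. \qed
\end{pf}

For $m=1$ we have $\tau=\sigma$, and the continuity hypothesis follows from the one on the eigenvalues. The next example shows that it also holds for randomly coupled inputs.

\begin{example}
Fix $m$, and let $\lambda_1,\lambda_2,\dots$ lie in a compact subset of $(0,\infty)$. Let $u_1,u_2,\dots$ be independent and uniformly distributed on the unit sphere of $\mathbb R^m$. Let $G$ have rows $\sqrt{2\lambda_j}\,u_j^T$, $j\le n$, and let $F$ be the lower triangular solution of (\ref{normal}). Forward substitution gives
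\[
\tau=\sum_{j=1}^n\sigma_j\,\Theta_{j-1}^*u_ju_j^T\Theta_{j-1},
\]
where $\Theta_{j-1}$ is the unitary function of the first $j-1$ states. Thus $\tau-\sigma I/m$ is a martingale in $n$ with bounded increments. Its derivative in $\omega$ is $O(n^2)$, and its norm is $O(1/n)$ for $|\omega|\ge n$. Azuma's inequality on a grid of mesh $n^{-2}$ in $[-n,n]$, followed by the Borel--Cantelli lemma, shows that $\sup_\omega\|\tau-\sigma I/m\|=o(n)$ almost surely. So Theorem \ref{limit} applies, and $m\delta/\delta_0\to1$ by dominated convergence. Therefore, almost surely,
\[
r\sim\frac4{\sqrt e}\,\frac m{\gamma\delta_0}.
\]
The right side involves only the eigenvalues and the number of inputs.
\end{example}

\section{Number of inputs and extremal systems}\label{extremal}
We now ask how large $\rho$ and $r$ can be for given $n$ and $m$. We need an entropy inequality on the circle. For a function $f$ of $\vartheta\in[0,2\pi]$, write $\langle f\rangle$ for its mean and $\hat f_k=\langle fe^{-ik\vartheta}\rangle$. If $v$ is real and smooth with $\langle v\rangle=0$, then the Toeplitz determinants of $e^v$ are nondecreasing in their order and converge to $\exp\sum_{k\ge1}k|\hat v_k|^2$ \citep{gs}. \citet{widom} used this fact to derive an inequality of \citet{ops}. The following lemma is a dual version of his argument.

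\begin{lemma}\label{entropy}
Let $\mu$ be a smooth positive function on the circle with $\langle\mu\rangle=1$ and $\hat\mu_1=0$. Then
\[
\langle\mu\log\mu\rangle\ge2\sum_{k\ge1}\frac{|\hat\mu_k|^2}k .
\]
\end{lemma}
\begin{pf}
Let $s=\sum_{k\ge1}|\hat\mu_k|^2/k$. Define $v$ by $\hat v_0=0$ and $\hat v_k=2\hat\mu_k/|k|$. Then $\langle\mu v\rangle=\sum_{k\ge1}k|\hat v_k|^2=4s$. The bound for the Toeplitz determinant of order two reads
\[
\iint e^{v(\vartheta)+v(\vartheta')}\big(1-\cos(\vartheta-\vartheta')\big)\frac{d\vartheta\,d\vartheta'}{4\pi^2}\le e^{4s}.
\]
Since $\hat\mu_1=0$, the function $\mu(\vartheta)\mu(\vartheta')(1-\cos(\vartheta-\vartheta'))$ is a probability density with both marginals equal to $\mu$. By Jensen's inequality for this density, the logarithm of the left side is at least $2\langle\mu v\rangle-2\langle\mu\log\mu\rangle$. Hence $8s-2\langle\mu\log\mu\rangle\le4s$. \qed
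\end{pf}

\begin{example}\label{laguerre}
Let $F_k$ be the $k\times k$ lower triangular matrix with $1/2$ on the diagonal and $1$ below it, and let $G_k$ be the column of ones. This pair satisfies (\ref{normal}); it is a cascade of $k$ equal first order all-pass sections. Take $X=\operatorname{diag}(x_1,\dots,x_k)$ with $x_j=1-j/(k+1)$. Then
\[
R(X)=\big[\min\{x_j,x_l\}-x_jx_l\big]_{j,l}.
\]
This is the covariance matrix of a Brownian bridge at the times $x_j$. Its determinant is the product of the $k+1$ gaps, namely $(k+1)^{-(k+1)}$.

For given $m\le n$, let $\Sigma_{n,m}$ be the direct sum of $m$ such systems, with total order $n$ and each $k$ equal to $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. All its eigenvalues equal $1/2$, so $\gamma=1$.
\end{example}

The following is the second main result. Put $\beta=\prod_{j,k=1}^n|\lambda_j+\lambda_k|^{1/n^2}$.

\begin{theorem}\label{sharp}
Under Assumption \ref{assum1}, every solution $K$ of the ARI satisfies
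\[
\det\mathcal R(K)\le\Big(\frac m{n+m}\Big)^{n+m}\beta^n\det(K_{max}-K_{min}).
\]
If $m$ divides $n$, equality holds for a solution of the system $\Sigma_{n,m}$. If $m<n$, equality is possible only when all eigenvalues of $A_0$ coincide.
\end{theorem}
\begin{pf}
We may assume $R(X)>0$. For $c>0$, put $z_j=(c-\lambda_j)/(c+\lambda_j)$, so that $|z_j|<1$. The sum $\sum_jz_j$ is real. It tends to $-n$ as $c\to0$ and to $n$ as $c\to\infty$. Choose $c$ so that it vanishes. Let $p(\omega)=2c/(c^2+\omega^2)$, and
\[
U=\frac1{c+i\omega}\begin{bmatrix}(c-i\omega)V\\\sqrt{2c}\,I\end{bmatrix},\qquad
C=\begin{bmatrix}\sqrt{2c}\,(cI+F)^{-1}&(cI+F)^{-1}G\\0&I\end{bmatrix}.
\]
The function $(s+c)^{-1}(sI+F)^{-1}G$ is analytic in the right half plane and is $O(|s|^{-2})$. So its integral along the imaginary axis is zero. With (\ref{frame}), this gives
\[
\int UU^*\dw=I_{n+m},\qquad U^*U=\tau+pI .
\]
From $(cI+F)V=(c-i\omega)V+G$ we get $CU=\frac{\sqrt{2c}}{c+i\omega}\left[\begin{smallmatrix}V\\I\end{smallmatrix}\right]$. By (\ref{fdi}), the positive definite matrix $W=C^T\mathcal W(X)C$ satisfies $U^*WU=pI$. Its determinant is $(\det C)^2\det R(X)$. Lemma \ref{berezin} and convexity of $x\log x$ now give
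\[
\log\det W\le-\int(\sigma+mp)\log\frac{\sigma+mp}{mp}\,\dw .
\]

Substitute $e^{i\vartheta}=(c-i\omega)/(c+i\omega)$. Then
\[
|d\vartheta|=p\,d\omega,\qquad\frac{\sigma_j}p=\frac{1-|z_j|^2}{|1-z_je^{i\vartheta}|^2}.
\]
The function $\mu=(\sigma/p+m)/(n+m)$ has mean one, and $\hat\mu_k=\sum_jz_j^k/(n+m)$ for $k\ge1$. In particular $\hat\mu_1=0$. The last inequality becomes
\[
\log\det W\le(n+m)\log\frac m{n+m}-(n+m)\langle\mu\log\mu\rangle .
\]
Put
\[
J=\sum_{k\ge1}\frac1k\Big|\sum_jz_j^k\Big|^2=-\sum_{j,l}\log|1-z_j\bar z_l| .
\]
By Lemma \ref{entropy} and $m\le n$,
\begin{equation}\label{slack}
(n+m)\langle\mu\log\mu\rangle\ge\frac{2J}{n+m}\ge\frac Jn .
\end{equation}
Finally,
\[
1-z_j\bar z_l=\frac{2c(\lambda_j+\bar\lambda_l)}{(c+\lambda_j)(c+\bar\lambda_l)},
\]
and the spectrum is closed under conjugation. So $e^{-J/n}=(\det C)^2\beta^n$. Cancelling $(\det C)^2$ proves the inequality.

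If $m<n$, equality in (\ref{slack}) forces $J=0$. Then all power sums of the $z_j$ vanish, so $z_j=0$ and $\lambda_j=c$ for all $j$. If $n=mk$, Example \ref{laguerre} gives $\beta=1$ and $\det R(X)=(k+1)^{-m(k+1)}=(m/(n+m))^{n+m}$. \qed
\end{pf}

\begin{theorem}\label{inputs}
For $1\le m\le n$, let $r^*(n,m)$ be the supremum of $r$ over all systems with $n$ states and $m$ inputs that satisfy Assumption \ref{assum1}. Then
\[
\frac m{8n}\le r^*(n,m)\le\frac{22\,m}n,
\]
and
\[
r^*(n,m)=\Big(\frac4{\sqrt e}+o(1)\Big)\frac mn\qquad\mbox{as }m/n\to0 .
\]
The systems $\Sigma_{n,m}$ attain this asymptotic value.
\end{theorem}
\begin{pf}
Let $\beta'=\prod_j|2\lambda_j|^{1/n}$, so that $\gamma^{n+1}=\beta^n\beta'$. Theorem \ref{sharp} gives $\rho\le(m/n)\beta$. Theorem \ref{main} and (\ref{eig}) give $\rho\le1/\delta\le\beta'$. Hence $\rho/\gamma\le(m/n)^{n/(n+1)}$, and by Theorem \ref{ac},
\[
r\le\phi(m/n)\,\kappa_n\,n^{1/(n+1)}\,\frac mn .
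\]
The factor $n^{1/(n+1)}$ is at most $4/3$ and tends to $1$. With Lemma \ref{kappa}, this proves both upper bounds.

For $\Sigma_{n,m}$, Theorem \ref{ac} gives $r\ge\kappa_n\rho$. By Example \ref{laguerre}, $\rho$ is at least a weighted geometric mean of the numbers
\[
(k+1)^{-(k+1)/k}=\frac1{k\,(1+1/k)(k+1)^{1/k}},\qquad k\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}.
\]
Each of them is at least $1/(4k)\ge m/(8n)$, and is $(1+o(1))\,m/n$ as $m/n\to0$. Lemma \ref{kappa} completes the proof. \qed
\end{pf}

\section{Conclusion}
For controllable systems with a strictly feasible ARI, we determined the size of the solution set relative to Willems' interval, up to absolute constants and for any number of inputs. It is the reciprocal of the product of the bandwidth and the mean delay (Theorem \ref{main}), and two Lyapunov equations give it within a factor $2^{1+1/N}$ (Theorem \ref{lyap}). Under the hypotheses of Theorem \ref{limit}, the constant in the first formula tends to $4/\sqrt e$.

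The determinant of the Riccati residual obeys a bound that is sharp whenever $m$ divides $n$ (Theorem \ref{sharp}). As a result, the relative size is at most of order $m/n$, and parallel cascades of equal first order sections are asymptotically extremal as $m/n\to0$ (Theorem \ref{inputs}). All our volume estimates concern the $N$-th root of the volume. We have not shown that these cascades maximize the volume for finite $n$, as they do the normalized determinant when $m$ divides $n$.

\end{document}
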